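# Does Targeting the Sampling Variance Improve Inference? Limiting Coverage of TMLE under Very Weak Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Wald intervals for the targeted maximum likelihood estimator (TMLE) often undercover when propensity scores approach zero. Ji, van der Laan and Hubbard proposed a one-step TMLE of the sampling variance and observed better coverage in simulations. We ask whether the improvement survives in large samples, and whether it is enough. Suppose that the lower tail of the propensity score has index $\gamma\in(0,1)$ and that estimated scores are truncated at a vanishing level. We prove that the TMLE overshoots the usual bias correction by the factor $\rho=(1+\gamma)/(2\gamma)$, whichever admissible truncation level is used. The empirical variance of the influence function is then too small by a factor $\rho^2$, and the substitution estimator by a factor $\rho$. At $\gamma=1/2$, their nominal 95% intervals have limiting coverage 80.9% and 89.0%. We solve the limiting equations of the one-step variance estimator and show that it always improves on both. It controls the Type-I error when $\gamma\ge1/3$, but can fail to do so when $\gamma\le1/7$. Finally, we give a closed-form variance estimator whose limiting coverage is nominal for every $\gamma$.

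## 1 Introduction

The variance of a TMLE [1] is usually estimated by the sample variance of its estimated efficient influence function (EIF). This estimate tends to be too small near positivity violations, which led Tran et al. [2] to propose substitution and bootstrap alternatives. For the log causal risk ratio, log(CRR), Ji, van der Laan and Hubbard [3] targeted the variance itself along a universal least favorable submodel [4]. Their theorem gives efficiency of this variance estimator. It does not explain the gain in coverage, since all consistent variance estimators give the same limiting coverage.

Existing theory for weak overlap mainly concerns other estimators. Khan and Tamer [5] and Ma and Wang [6] studied inverse weighting with heavy-tailed weights, and we adopt the regular-variation framework of [6]. Dorn [7] proved that the thresholded augmented inverse probability weighted (AIPW) estimator has valid Wald intervals even when the efficiency bound is infinite. Liu, Lopatto and Malenica [8] analyzed universal least favorable paths for weighted treatment effects, locally and under strict positivity.

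Simulations indicate that TMLE behaves differently from AIPW. Karim and Fu [9] found it 1.32–1.38 times as dispersed in their main near-positivity setting, with nearly equal reported standard errors. Xu, Gruber and van der Laan [10] found that the substitution variance removes only part of the shortfall. Robins et al. [11] had earlier warned that inverse-propensity covariates cause extrapolation. For a linear fluctuation, the TMLE correction is known to be a random multiple of the AIPW correction [12, 13]. Cai et al. [13] show that the two estimators are nevertheless equivalent in a model with deteriorating overlap.

In this paper, we show that this equivalence fails at first order under truncation and very weak overlap, so Dorn's conclusion does not extend to TMLE. We then determine when targeting the variance repairs the interval. This requires following the targeting path beyond its local linear approximation. To our knowledge, these are the first limiting coverage results that separate the empirical, substitution and one-step variance estimators.

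### 1.1 Organization of the paper

Section 2 defines the relevant variances. Section 3 describes the estimators and gives a general expansion of the TMLE. Section 4 contains the coverage results, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Definition of data and statistical estimand

### 2.1 Data and notation

The data are $n$ independent draws of $O=(W,A,Y)\sim P_0$, with $A$ and $Y$ binary. We write $P_n$ for the sample average and $1_a=\mathbb I(A=a)$. Let
$$
g_a=P_0(A=a\mid W),\quad Q_a=E(Y\mid A=a,W),\quad v_a=Q_a(1-Q_a),\quad \psi_a=EQ_a .
$$
Throughout, $0<g_a<1$ and $\eta\le Q_a\le1-\eta$ for a fixed $\eta>0$. For a deterministic level $b=b_n\in(0,1/2)$, the truncated score is $\bar g_a=(g_a\vee b)\wedge(1-b)$.

### 2.2 Target parameter

We seek an interval for $\Psi=\log\psi_1-\log\psi_0$. The variance of its EIF is
$$
\Sigma^2=\tau^2+\sum_a\psi_a^{-2}E\frac{v_a}{g_a},\qquad \tau^2=E\Big(\frac{Q_1}{\psi_1}-\frac{Q_0}{\psi_0}\Big)^2. \tag{1}
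$$
Truncation separates this quantity into three. Define
$$
S_a=E\frac{v_a}{\bar g_a},\qquad I_a=E\frac{g_av_a}{\bar g_a^2},\qquad \rho_a=\frac{S_a}{I_a},
$$
$$
V_j=\tau^2+\sum_a\psi_a^{-2}\rho_a^{\,j}I_a,\qquad j=0,1,2 .
$$
If no score is truncated, all three equal $\Sigma^2$.

## 3 Estimation

### 3.1 Initial estimates and the TMLE of log(CRR)

The initial estimates $\hat Q_a$ and $\hat g_a$, with $\hat g_0+\hat g_1=1$, are cross-fitted over a fixed number of folds. We assume that in each fold
$$
\|\hat Q_a-Q_a\|_\infty=O_P(r_Q),\qquad \|\hat g_a/\bar g_a-1\|_\infty=O_P(r_g),
$$
for deterministic $r_Q,r_g\to0$. Put $\hat v_a=\hat Q_a(1-\hat Q_a)$ and
$$
\hat\psi_a=P_n\hat Q_a,\quad \Delta_a=P_n\frac{1_a(Y-\hat Q_a)}{\hat g_a},\quad \hat S_a=P_n\frac{\hat v_a}{\hat g_a},\quad \hat I_a=P_n\frac{1_a\hat v_a}{\hat g_a^2}.
$$
The AIPW estimator of $\psi_a$ is $\hat\psi_a+\Delta_a$. The TMLE fits
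$$
\operatorname{logit}Q_a^*=\operatorname{logit}\hat Q_a+\hat\epsilon_a/\hat g_a
$$
by unweighted logistic regression in arm $a$, pooled over folds. It returns $\psi_a^*=P_nQ_a^*$ and $\Psi^*=\log(\psi_1^*/\psi_0^*)$. A variance estimator $\hat V$ gives the interval $\Psi^*\pm z(\hat V/n)^{1/2}$, with nominal level $2\Phi(z)-1$.

### 3.2 Review of existing variance estimators

The influence function-based estimator is $\hat V^{IF}=P_n\hat D^2$, where
$$
\hat D=\sum_a\frac{2a-1}{\psi_a^*}\Big\{\frac{1_a(Y-Q_a^*)}{\hat g_a}+Q_a^*\Big\}.
$$
The simple substitution estimator is $\hat V^{SS}=\hat\tau^2+\sum_a\hat S_a/\hat\psi_a^2$, where $\hat\tau^2$ is the plug-in for $\tau^2$.

The one-step TMLE of [3] starts from the initial estimates and follows
$$
\frac{d}{d\epsilon}\operatorname{logit}Q_{a,\epsilon}=H_{a},\qquad \frac{d}{d\epsilon}\operatorname{logit}g_{1,\epsilon}=H_g . \tag{2}
$$
With every quantity evaluated at the current point of the path,
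$$
H_a=\frac1{\psi_a^2g_a}\Big\{\frac{1-2Q_a}{g_a}-\frac2{\psi_a}P_n\frac{v_a}{g_a}+B_a\Big\},\qquad H_g=\frac{v_0}{\psi_0^2g_0^2}-\frac{v_1}{\psi_1^2g_1^2},
$$
$$
B_a=2Q_a-\frac{2\psi_aQ_{1-a}}{\psi_{1-a}}-\frac{2P_nQ_a^2}{\psi_a}+\frac{2P_n(Q_0Q_1)}{\psi_{1-a}}.
$$
The derivative of the average log-likelihood is
$$
U_n(\epsilon)=P_n\Big[\sum_a1_aH_a(Y-Q_{a,\epsilon})+H_g(A-g_{1,\epsilon})\Big].
$$
Let $\Sigma_n^2(\epsilon)$ be (1) evaluated on the path, using the empirical law of $W$. It is nondecreasing, because its derivative is $P_n[\sum_ag_av_aH_a^2+g_0g_1H_g^2]$.

The estimator $\hat V^{OS}$ is the value of $\Sigma_n^2$ at the first zero of $U_n$ in the direction of increasing likelihood. If there is no zero, it is the limit of $\Sigma_n^2$ along that branch, possibly infinite. Our results also hold with the stopping tolerance used in [3].

### 3.3 A rescaled substitution estimator

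The propensity part of $U_n(0)$ equals $\sum_a(\hat S_a-\hat I_a)/\hat\psi_a^2$. Multiplying $\hat g_a$ by $\hat I_a/\hat S_a$ makes each summand vanish. Substituting these rescaled scores, which need not sum to one, gives
$$
\hat V^{RS}=\hat\tau^2+\sum_a\frac{\hat S_a^2}{\hat\psi_a^2\hat I_a}. \tag{3}
$$

The first theorem needs no tail model and allows $P_0$ to vary with $n$. Let $\beta_a=\inf\bar g_a$ and $\pi_n=P_0(g_0\wedge g_1<b)$.

**Theorem 1.** *Suppose that for $a=0,1$:*

1. *Effective sample size: $N_a=n\beta_a^2I_a\to\infty$.*
2. *Consistency: $e_a=r_g+r_Q/(\beta_aI_a)\to0$.*

*Then*
$$
\psi_a^*-\hat\psi_a=\rho_a\Delta_a\{1+O_P(e_a+N_a^{-1/2})\}, \tag{4}
$$
$$
\begin{aligned}
\psi_a^*-\psi_a={}&(P_n-P_0)\Big\{Q_a+\rho_a\frac{1_a(Y-Q_a)}{\bar g_a}\Big\}+(1-\rho_a)P_n(\hat Q_a-Q_a)\\
&+\rho_a\big[O_P\{r_Q(e_a+\pi_n)\}+o_P(\sqrt{I_a/n})\big].
\end{aligned}\tag{5}
$$
*The ratios $\hat V^{IF}/V_0$, $\hat V^{SS}/V_1$ and $\hat V^{RS}/V_2$ tend to one in probability. Suppose in addition:*

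3. *Negligible bias: $r_Q\{|\rho_a-1|+\rho_a(e_a+\pi_n)\}=o(\sqrt{V_2/n})$.*

*Then $\sqrt{n/V_2}\,(\Psi^*-\Psi)\Rightarrow N(0,1)$.*

The coefficient $\hat\epsilon_a$ is fitted in arm $a$, where truncated units are rarer than $\bar g_a$ suggests. It is then applied to all units, and $\rho_a$ measures the resulting overshoot. Under strict positivity with inactive truncation, Condition 3 reduces to $r_Q(r_g+r_Q)=o(n^{-1/2})$. The proof is in Appendix A.

## 4 Limiting coverage

### 4.1 Set-up

We now fix $P_0$. Let $F$ be regularly varying at zero with index $\gamma\in(0,1)$, meaning that $F(tx)/F(t)\to x^\gamma$ as $t\downarrow0$. Call arm $a$ *strong* if $\inf g_a>0$. Call it *weak* if there is a finite nonzero measure $\nu_a$ such that
$$
E[f(Q_a)\mathbb I(g_a\le t)]/F(t)\to\int f\,d\nu_a\qquad(t\downarrow0)
$$
for every continuous $f$. We use three conditions.

- **(T)** Each arm is strong or weak, and at least one is weak.
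- **(B)** $b\to0$ and $nbF(b)\to\infty$.
- **(N)** $r_Q=o(\sigma_n)$, where $\sigma_n=\{F(b)/(nb)\}^{1/2}$.

Under (T), $\Sigma^2$ is infinite. Condition (B) says that the expected number of truncated units who receive a weak arm diverges. It holds for every $\gamma\in(0,1)$ at the level $b=5/(\sqrt n\log n)$ used in [3, 10]. The standard error has order $\sigma_n\gg n^{-1/2}$, so (N) permits rates slower than parametric.

For example, let $W$ be standard logistic, let $g_1=\operatorname{expit}(W/\gamma)$, and let each $Q_a$ have limits at $\pm\infty$. Then (T) holds with $F(t)=t^\gamma$. Logistic regression followed by truncation gives $r_g=n^{-1/2}\log(1/b)$.

### 4.2 Results

#### 4.2.1 Results on the closed-form estimators

**Theorem 2.** *Assume (T) and (B), and put $\rho=(1+\gamma)/(2\gamma)$. Then $\rho_a\to\rho$ for each weak arm.*

*(a) Under (N), the intervals based on $\hat V^{IF}$, $\hat V^{SS}$ and $\hat V^{RS}$ have respective limiting coverage*
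$$
2\Phi(z/\rho)-1,\qquad 2\Phi(z/\sqrt\rho)-1,\qquad 2\Phi(z)-1 .
$$

*(b) Let $\hat g_a=\bar g_a$ and $\hat Q_a=Q_a+\delta_n$, where $\sigma_n\ll\delta_n\ll F(b)$. For each weak arm,*
$$
(\psi_a^*-\psi_a)/\delta_n\to_P1-\rho,\qquad(\hat\psi_a+\Delta_a-\psi_a)/\delta_n\to_P0 .
$$

| $\gamma$ | $\rho$ | IF | SS | RS |
|---|---|---|---|---|
| 3/4 | 7/6 | 0.907 | 0.930 | 0.950 |
| 1/2 | 3/2 | 0.809 | 0.890 | 0.950 |
| 1/3 | 2 | 0.673 | 0.834 | 0.950 |
| 1/5 | 3 | 0.486 | 0.742 | 0.950 |

*Table 1: Limiting coverage of nominal 95% intervals.*

The undercoverage occurs even with $\hat Q_a=Q_a$ and $\hat g_a=\bar g_a$, and although the truncated fraction tends to zero. Part (b) shows that (N) cannot be replaced by a condition on the product $r_Qr_g$. In that example targeting reverses the initial bias, and also enlarges it when $\gamma<1/3$. The proof is in Appendix B.

#### 4.2.2 Results on the one-step TMLE

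On the time scale $\epsilon=b^2s$, the path (2) has an explicit limit. For $q\in(0,1)$ and $d=1-2q$, let
$$
y(q,u)=\frac{\tanh(\operatorname{artanh}d-du/2)}{d},\qquad 0\le u<u^*(q)=\frac{2\operatorname{artanh}d}{d}.
$$
At $d=0$, set $y=1-u/2$ and $u^*=2$. Always $u^*\ge2$. Define
$$
\alpha(q,u)=\frac{1-d^2y^2}{(1-d^2)\sqrt y},\qquad \omega(q,u)=\frac{1+2d^2y-3d^2y^2}{(1-d^2)y}. \tag{6}
$$
The limiting path multiplies a unit's propensity score by $\sqrt y$ and its variance contribution by $\alpha$. It is defined up to the time
$$
T=\min_{a\text{ weak}}\ \psi_a^2\lim_{t\downarrow0}\inf\{u^*(Q_a(w)):g_a(w)\le t\}.
$$

Let $X$ have mass $1-\gamma$ at $1$ and density $\gamma(1-\gamma)x^{\gamma-2}$ on $(1,\infty)$. Set $\theta(1)=\gamma/(1+\gamma)$ and $\theta(x)=1$ for $x>1$, so that $E\theta(X)=1/\rho$. Independently of $X$, draw a weak arm $a$ and a risk $q$ from the probability measure $\mu\propto\psi_a^{-2}q(1-q)\nu_a(dq)$. For $s<T$, put
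$$
\Lambda(s)=E\alpha,\qquad U(s)=E[\alpha-\theta(X)\omega],
$$
with $\alpha$ and $\omega$ evaluated at $(q,s/(\psi_aX)^2)$.

Let $s_-$ be the first zero of $U$, or $T$ if there is none, and let $\lambda_-=\lim_{s\uparrow s_-}\Lambda(s)$. Let $s_+=\inf\{s<T:U(s)<0\}$ and $\lambda_+=\Lambda(s_+)$, with $\lambda_+=\infty$ if that set is empty. The two constants agree when $U$ changes sign at its first zero.

**Theorem 3.** *Assume (T), (B) and (N). For every $s_1<T$, the path exists on $[0,b^2s_1]$ with probability tending to one, and*
$$
\sup_{s\le s_1}\Big\{\Big|\frac{\Sigma_n^2(b^2s)}{V_1}-\Lambda(s)\Big|+\Big|\frac{U_n(b^2s)}{V_1}-U(s)\Big|\Big\}\to_P0 . \tag{7}
$$
*Every limit point of the coverage based on $\hat V^{OS}$ lies between*
$$
2\Phi\big(z\sqrt{\lambda_-/\rho}\big)-1\quad\text{and}\quad2\Phi\big(z\sqrt{\lambda_+/\rho}\big)-1 .
$$
*Moreover $\lambda_->1$, so this interval has strictly higher asymptotic coverage than those based on $\hat V^{IF}$ and $\hat V^{SS}$.*

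The proof is in Appendix C. Validity depends on whether targeting inflates the variance by at least $\rho$.

**Theorem 4.** *Assume (T), (B) and (N).*

*(a) Suppose that only one arm is weak, or that $\Psi=0$. Then $\lambda_->\rho$, so the one-step interval is strictly conservative in the limit, under either of these conditions:*

1. *$\gamma\ge1/3$;*
2. *there is a constant $q$ such that, for each weak arm, $Q_a(w)\to q$ uniformly as $g_a(w)\to0$.*

*(b) For each $\gamma\le1/7$, there is a law with one weak arm and $Q_1=Q_0$ for which $\lambda_+<4\le\rho$.*

*(c) For each $\gamma\in(0,1)$, there are laws with two weak arms and $\Psi\ne0$ for which $\lambda_+$ is arbitrarily close to $1$.*

Thus, when $\gamma\ge1/3$, the one-step test of $\Psi=0$ controls the Type-I error at every law satisfying (T). In (b), the limiting Type-I error exceeds the nominal level and approaches one as $\gamma\downarrow0$. Both failures have the same cause. A small subgroup has its scores driven toward zero first, which solves the score equation before the remaining variance has grown enough. The proof is in Appendix D.

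## 5 Discussion

Targeting the variance gives a first-order gain in coverage, even though its nominal target $\Sigma^2$ is infinite. The gain offsets an overshoot in the point estimator, but can be too large or too small. The estimator (3) makes the exact correction without iteration or knowledge of $\gamma$.

The choice of fluctuation matters. If $1/\hat g_a$ is used as a regression weight with an intercept, there is no overshoot under (T), (B) and (N). In that case $\hat V^{IF}$ gives nominal coverage and the other estimators are conservative (Appendix B). Each version has been the default in releases of the `tmle` package [9].

We analyze the continuous path (2). Its time scale is $b^2$, which suggests that numerical step sizes should shrink with the truncation level. We do not treat a fixed step size, the iterative variance TMLE, or outcome risks tending to zero, and we report no simulations. We also leave open whether the one-step test always controls the Type-I error for $1/7<\gamma<1/3$.

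## Appendix A. Proof of Theorem 1

Throughout the appendices, $C$ denotes a constant independent of $n$. Fix an arm and omit its subscript. Since $g/\bar g\le2$, we have $I\le2S$ and $\beta I\le1/2$. The variances of $P_n(v/\bar g)$ and $P_n(1_av/\bar g^2)$ are at most $S/(4n\beta)$ and $I/(4n\beta^2)$. Hence
$$
\hat S/S=1+O_P(e+N^{-1/2}),\qquad \hat I/I=1+O_P(e+N^{-1/2}). \tag{8}
$$

**The AIPW correction.** Let $Z=P_n[1_a(Y-Q)/\bar g]$ and $h=\hat Q-Q$. Then
$$
\begin{aligned}
\Delta-Z+P_nh={}&P_n[1_a(Y-Q)(\hat g^{-1}-\bar g^{-1})]-P_n[h(1_a-g)/\bar g]\\
&-P_n[1_ah(\hat g^{-1}-\bar g^{-1})]+P_n[h(1-g/\bar g)].
\end{aligned}
$$
Within each fold, the first two terms are centered given the training data. By the conditional Chebyshev inequality, they are $O_P\{(r_g+r_Q)\sqrt{I/n}\}$. The last two are $O_P(r_Qr_g)$ and $O_P(r_Q\pi_n)$. Therefore
$$
\Delta=Z-P_nh+O_P\{r_Q(r_g+\pi_n)\}+o_P(\sqrt{I/n}). \tag{9}
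$$
In particular $\Delta=O_P(\sqrt{I/n}+r_Q)$, and so $|\Delta|/(\beta\hat I)=O_P(e+N^{-1/2})$.

**The fluctuation.** Shifting $\operatorname{logit}q$ by $t$ changes $\log\{q(1-q)\}$ by at most $|t|$. With probability tending to one, $\hat g\ge\beta/2$. On that event, the score at coefficient $\epsilon$ and the change in the plug-in are, respectively,
$$
\Delta-\epsilon\hat I\exp(t_1)\quad\text{and}\quad\epsilon\hat S\exp(t_2),\qquad |t_1|,|t_2|\le2|\epsilon|/\beta .
$$
The score is strictly decreasing, and with probability tending to one its zero lies between $0$ and $2\Delta/\hat I$. Thus $\hat\epsilon/\beta=O_P(e+N^{-1/2})$, and (8) gives (4).

Now write $\hat\psi-\psi=(P_n-P_0)Q+P_nh$ and insert (9) into (4). Since $r_QN^{-1/2}\le e\sqrt{I/n}$, this gives (5).

**The variance estimators.** The claims for $\hat V^{SS}$ and $\hat V^{RS}$ follow from (8), because each $V_j$ is bounded away from zero.

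Let $D$ be $\hat D$ with $(Q_a,\bar g_a,\psi_a)$ in place of the estimates. Then $ED^2=V_0$ and $D^2\le C\max_a\beta_a^{-2}=o(nV_0)$. Chebyshev's inequality gives $P_nD^2/V_0\to_P1$. Uniformly over observations,
$$
|\hat D-D|\le o_P(1)\Big(1+\sum_a1_a/\bar g_a\Big).
$$
Hence $P_n(\hat D-D)^2=o_P(V_0)$, which proves the claim for $\hat V^{IF}$.

**Normality.** We have $\rho_a^2I_a/n\le1/(16N_a)$, so $V_2/n\to0$. By (5), Condition 3 and the delta method, $\Psi^*-\Psi$ is a centered i.i.d. average up to $o_P(\sqrt{V_2/n})$. Its summands have variance $V_2$ and are bounded by $C\max_a\rho_a/\beta_a=o(\sqrt{nV_2})$. Lindeberg's theorem applies. ∎

## Appendix B. Proof of Theorem 2

**Lemma 1.** *Let arm $a$ be weak, let $b\to0$, and put $x_a=\bar g_a/b$. For bounded continuous $f$ on $[\eta,1-\eta]\times[1,\infty)$,*
$$
\frac{(1-\gamma)b}{F(b)}E\frac{f(Q_a,x_a)}{\bar g_a}\to\int Ef(q,X)\,\nu_a(dq),
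$$
$$
\frac{(1-\gamma)b}{F(b)}E\frac{g_af(Q_a,x_a)}{\bar g_a^2}\to\int E[\theta(X)f(q,X)]\,\nu_a(dq).
$$

*Proof.* Fix $M>1$. By (T), the law of $(Q_a,g_a/b)$ divided by $F(b)$ converges weakly on $[\eta,1-\eta]\times[0,M]$ to $\nu_a(dq)\,\gamma x^{\gamma-1}dx$. Apply this to
$$
\frac{f(q,x\vee1)}{x\vee1}\quad\text{and}\quad\frac{xf(q,x\vee1)}{(x\vee1)^2}.
$$
The interval $[0,1]$ contributes the masses $1$ and $\gamma/(1+\gamma)$, respectively. On $(1,M]$ both limits have density $\gamma x^{\gamma-2}$.

For the remainder, let $F_a(t)=P_0(g_a\le t)$. Karamata's theorem [14] gives $\int_t^1F_a(u)u^{-2}du\sim F_a(t)/\{(1-\gamma)t\}$ as $t\downarrow0$. Also
$$
E[\mathbb I(g_a>t)/g_a]\le1+\int_t^1F_a(u)u^{-2}du .
$$
So the normalized contribution of $\{g_a>Mb\}$ has limit superior at most $CM^{\gamma-1}$. Let $M\to\infty$. ∎

Take $f=q(1-q)$. For a weak arm, $I_a\asymp S_a\asymp F(b)/b\to\infty$ and $\rho_a\to1/E\theta(X)=\rho$. Also $N_a\asymp nbF(b)$ and $\beta_aI_a\asymp F(b)$. For a strong arm, $S_a$, $I_a$ and $\beta_a$ are all of order one. It follows that
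$$
V_1/V_0\to\rho,\qquad V_2/V_1\to\rho,\qquad V_2/n\asymp\sigma_n^2 .
$$
Condition (B) gives $\sigma_n=o(F(b))$. Under (N), all three conditions of Theorem 1 therefore hold, and (a) follows. In (b), Conditions 1 and 2 hold with $r_Q=\delta_n$. Dividing (5) and (9) by $\delta_n$ gives the two limits. ∎

For the weighted fluctuation of Section 5, the argument of Appendix A gives the update
$$
\Delta_a\frac{P_n\hat v_a}{P_n(1_a\hat v_a/\hat g_a)}\{1+o_P(1)\}.
$$
Both averages converge to $Ev_a$. By (9) and (N), that estimator is asymptotically normal with variance $V_0/n$.

## Appendix C. Proof of Theorem 3

### C.1 The limiting path

Consider the system
$$
\ell'=\frac{(1-2Q)e^{-2\zeta}}{\psi^2x^2},\qquad \zeta'=-\frac{Q(1-Q)e^{-2\zeta}}{\psi^2x^2},\qquad Q=\operatorname{expit}\ell, \tag{10}
$$
in the variable $s$, started at $(\operatorname{logit}q,0)$. Since $\partial_uy=-(1-d^2y^2)/2$, its solution is
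$$
\tilde Q=(1-dy)/2,\qquad e^{2\tilde\zeta}=y,\qquad y=y\big(q,s/(\psi x)^2\big).
$$
Write $v=q(1-q)$ and $\tilde v=\tilde Q(1-\tilde Q)$. Then (6) reads
$$
v\alpha=\frac{\tilde v}{\sqrt y},\qquad v\omega=\frac{\tilde v-(1-2\tilde Q)(q-\tilde Q)}{y}. \tag{11}
$$

Fix $s_1<s_2<T$ and take $(q,\psi,x)=(Q_a(w),\psi_a,x_a(w))$. For a small fixed $t$, the inequality $g_a(w)\le t$ implies $\psi_a^2u^*(q)\ge s_2$. On $\{g_a>t\}$, the argument $s/(\psi x)^2$ tends to zero uniformly. By compactness there is $c_0>0$ with $y\ge c_0$ for both arms, all $w$, all $s\le s_1$ and all large $n$.

### C.2 Comparison with the empirical path

Put $\epsilon=b^2s$, $\ell_a=\operatorname{logit}Q_{a,\epsilon}$ and $\zeta_a=\log(g_{a,\epsilon}/\bar g_a)$. Let $\xi_n=b\sum_aP_n(1/\bar g_a)$. Then $\xi_n\ge b$, and $\xi_n=o_P(1)$ by Lemma 1.

Run (2) until the first of three events:

- the time $s$ reaches $s_1$;
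- some observed $\ell_a$ or $\zeta_a$ is at distance $1$ from the solution of (10);
- some $\psi_{a,\epsilon}$ is at distance $\eta/2$ from $\psi_a$.

Until then, the path stays in a compact subset of its domain. Moreover,
$$
\ell_a'=b^2H_a,\qquad \zeta_a'=-\frac{b^2v_{a,\epsilon}}{\psi_{a,\epsilon}^2g_{a,\epsilon}^2}+b^2\sum_j\frac{v_{j,\epsilon}}{\psi_{j,\epsilon}^2g_{j,\epsilon}}.
$$
These are the equations (10) with $\psi=\psi_{a,\epsilon}$, up to errors bounded by $C\xi_n$. In particular,
$$
|d\psi_{a,\epsilon}/ds|\le C(P_nx_a^{-2}+\xi_n)\le C\xi_n .
$$
The vector field in (10) is Lipschitz on the stopped region, uniformly in $x\ge1$. All initial errors are uniformly $o_P(1)$. By Gronwall's inequality, the two paths differ by $o_P(1)$, uniformly over observations and time. Hence the path reaches $s_1$ with probability tending to one.

### C.3 The variance and the score

Along the path, with the subscript $\epsilon$ omitted,
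$$
\begin{aligned}
U_n={}&\sum_a\psi_a^{-2}P_n\Big[\frac{v_a}{g_a}-\frac{1_a}{g_a^2}\{v_a-(1-2Q_a)(Y-Q_a)\}\Big]\\
&+\sum_a\psi_a^{-2}P_n\Big[\frac{1_a(Y-Q_a)}{g_a}\Big(B_a-\frac2{\psi_a}P_n\frac{v_a}{g_a}\Big)\Big].
\end{aligned}\tag{12}
$$
All bounds below are uniform in $s\le s_1$.

In the second line, the term containing $B_a$ is $O_P(1)$, and $P_n(v_{a,\epsilon}/g_{a,\epsilon})=O_P(V_1)$. By Section C.2,
$$
\Big|P_n\frac{1_a(Y-Q_{a,\epsilon})}{g_{a,\epsilon}}\Big|\le|Z_a|+P_n\Big[\frac{1_a}{\bar g_a}\{o_P(1)+Cx_a^{-2}\}\Big]=o_P(1).
$$
Since $V_1\to\infty$, the second line of (12) is $o_P(V_1)$.

Let $G=\sum_a(1/\bar g_a+1_a/\bar g_a^2)$. Then $EG\le CV_1$ and $EG^2\le CV_1/b^2$. In the first line of (12), replacing the empirical path by the solution of (10) costs $o_P(1)P_nG=o_P(V_1)$.

After this replacement the summands are i.i.d. They and their $s$-derivatives are bounded by $CG$. Because $nb^2V_1\asymp nbF(b)\to\infty$, Chebyshev's inequality on a finite grid lets us replace $P_n$ by $E$, uniformly, at cost $o_P(V_1)$. By (11), the resulting expectation is
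$$
\sum_a\psi_a^{-2}E\Big[\frac{v_a}{\bar g_a}\alpha-\frac{g_av_a}{\bar g_a^2}\omega\Big].
$$
A strong arm contributes $O(1)$. For weak arms, extend $\alpha$ and $\omega$ continuously by holding $y$ at $c_0$ once it reaches that value, and apply Lemma 1. The expectation divided by $V_1$ converges to $U(s)$, uniformly by the derivative bound. The same argument, using only the $\alpha$ term and the boundedness of $\tau^2$ along the path, treats $\Sigma_n^2$. This proves (7).

### C.4 The stopping point

Since $U(0)=1-1/\rho>0$, the algorithm moves in the positive direction with probability tending to one. By (7), it stops after any fixed $s<s_-$ and before any fixed $s<T$ with $U(s)<0$.

The same holds with the tolerance of [3], which is the sample standard deviation of the EIF of $\Sigma^2$ divided by $\sqrt n\log n$. Indeed, Section C.2 gives $|H_a|\le C/(b\bar g_a)$, so that EIF has empirical second moment $O_P(V_1/b^2)$. The tolerance is therefore $o_P(V_1)$.

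By monotonicity of $\Sigma_n^2$, for any $\lambda<\lambda_-$ and $\lambda'>\lambda_+$, the inequalities $\hat V^{OS}/V_1\ge\lambda$ and $\hat V^{OS}/V_1\le\lambda'$ hold with probability tending to one. The coverage bounds follow from Theorem 1 and $V_2/V_1\to\rho$. Finally,
$$
\partial_u\log\alpha=\frac{1+3d^2y^2}{4y}>0. \tag{13}
$$
As $\Lambda(0)=1$ and $s_->0$, we get $\lambda_->1$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Bounds on the limiting path

**Lemma 2.** *For every $q$, the function $\alpha(q,\cdot)$ is increasing and convex, and $0<\omega\le\alpha^2$. For $0\le k\le0.91$,*
$$
L(k)\le\alpha(q,2k)-1\le6L(k),
$$
*where*
$$
L(k)=\begin{cases}k/2+3k^2/8,&k\le0.5,\\ 2\sqrt k-1,&0.5<k\le0.81,\\ 1+5(k-0.81),&0.81<k\le0.91.\end{cases}
$$

*Proof.* By (11), $vy\omega=2\tilde v-v-(q-\tilde Q)^2\le\tilde v^2/v$, so $\omega\le\alpha^2$. Positivity follows from (6), since $y\le1$.

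Put $m=(1-d^2)^{-1}$ and $t=d^2y^2$. By (13), $\partial_u\alpha=m(1-t)(1+3t)y^{-3/2}/4$. The derivative of this expression in $y$ is $-m(3-2t+15t^2)y^{-5/2}/8<0$. Since $y$ decreases in $u$, $\alpha$ is convex.

*Lower bound.* Let $R=\alpha\sqrt y=1+(m-1)(1-y^2)$. The identity $k=\int_y^1(1-d^2x^2)^{-1}dx$ gives $1-y\le k\le m(1-y)$. Hence $R\ge y+k$ and
$$
\alpha\ge(y+k)/\sqrt y\ge2\sqrt k .
$$
If $k\le1/2$, the middle expression is minimized over $y\ge1-k$ at $y=1-k$. This gives $\alpha\ge(1-k)^{-1/2}\ge1+k/2+3k^2/8$.

For the third piece, use $|d|k\le\sinh(|d|k)$ and $dk=\operatorname{artanh}d-\operatorname{artanh}(dy)$. These give
$$
k\le m(1-y)/\sqrt R\le\sqrt R/(1+y),
$$
which also holds at $d=0$. Thus $\alpha\ge k^2(1+y)^2/\sqrt y\ge(16\sqrt3/9)k^2\ge3.07k^2$. Finally, $3.07k^2-5k+2.05$ has negative discriminant, so $\alpha\ge2+5(k-0.81)$.

*Upper bound.* The right side of (13) is at most $1/(4y)+3y/4$. This convex function is at most $1$ on $[1/3,1]$. Integrating, and using $y\ge1-k$, we obtain
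$$
\alpha\le e^{2k}\quad(k\le2/3),\qquad \alpha\le\frac{e^{17/12}}{\sqrt{3(1-k)}}<\frac{2.4}{\sqrt{1-k}}\quad(2/3\le k<1).
$$
For $k\le1/2$, we have $e^{2k}-1\le2k+3k^2\le6L(k)$. On each remaining piece, $\alpha$ is convex and $L$ is concave, so it suffices to check the endpoints. At $k=0.5,\ 0.81,\ 0.91$, the quantity $\alpha-1$ is at most $1.72,\ 4.6,\ 7$. The corresponding values of $6L$ are at least $2.48,\ 4.8,\ 9$. ∎

### D.2 Part (a)

Under either hypothesis on the arms, all weak arms have the same mean $\psi$. Put $u=s/\psi^2$.

**The case $\gamma\ge1/3$.** Let $u\le1.82$, so that $s<T$, and write $c=\alpha-1$. For $j=1,2$, define
$$
M_j=E_\mu c(q,u)^j,\qquad D_j=\gamma\int_1^\infty x^{\gamma-2}E_\mu c(q,u/x^2)^j\,dx .
$$
Convexity gives $c(q,u/x^2)\le c(q,u)/x^2$, and therefore
$$
D_1\le\frac{\gamma M_1}{3-\gamma},\qquad D_2\le\frac{\gamma M_2}{5-\gamma}.
$$
With $L=L(u/2)$, Lemma 2 gives $(c-L)(6L-c)\ge0$. As in Kantorovich's inequality, it follows that $M_2\le7LM_1-6L^2\le49M_1^2/24$.

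Now $\Lambda=1+(1-\gamma)(M_1+D_1)$, so $\Lambda\le\rho$ if and only if $M_1+D_1\le1/(2\gamma)$. In that case $(M_1,D_1)$ lies in the triangle with vertices
$$
(0,0),\qquad\Big(\frac1{2\gamma},0\Big),\qquad\Big(\frac{3-\gamma}{6\gamma},\frac16\Big).
$$
Using $\omega\le\alpha^2$, we find
$$
\begin{aligned}
\frac{U(s)}{1-\gamma}&\ge\frac{1+(1-\gamma)M_1-\gamma M_2}{1+\gamma}-D_1-D_2\\
&\ge\frac{1+(1-\gamma)M_1}{1+\gamma}-D_1-\frac{49\gamma M_1^2}{4(1+\gamma)(5-\gamma)}.
\end{aligned}
$$
The last expression is concave in $(M_1,D_1)$. Its values at the three vertices are
$$
\frac1{1+\gamma},\qquad\frac1{2\gamma}\Big[1-\frac{49}{8(1+\gamma)(5-\gamma)}\Big],\qquad\frac1{6\gamma(1+\gamma)}\Big[3+\gamma-\frac{49(3-\gamma)^2}{24(5-\gamma)}\Big].
$$
Both brackets increase on $(0,1)$, and at $\gamma=1/3$ they equal $1/64$ and $2/9$. Thus $U>0$ whenever $u\le1.82$ and $\Lambda\le\rho$.

At $u=1.82$, Lemma 2 gives $M_1\ge3/2\ge1/(2\gamma)$, and $D_1>0$. So $\Lambda$ passes $\rho$ before that time, while $U$ is still positive. Hence $\lambda_->\rho$.

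**The case of a common limiting risk.** Here $q$ is constant under $\mu$ and $T=\psi^2u^*(q)$. If $s_-=T$, then $\lambda_-=\infty$. Otherwise, work at $s=s_-$ and let $\alpha_*$ be the value of $\alpha$ on $\{X=1\}$. On $\{X>1\}$ we have $1<\alpha<\alpha_*$ and $\theta=1$. Therefore
$$
0=U(s_-)\ge E[\alpha(1-\theta\alpha)]\ge\alpha_*E[1-\theta\alpha],
$$
and so $E[\theta\alpha]\ge1$. The two-valued variable $\theta$ takes its smaller value exactly where $\alpha$ is largest, so their covariance is negative. Hence $1\le E[\theta\alpha]<E\theta\,E\alpha=\lambda_-/\rho$.

### D.3 Parts (b) and (c)

Suppose that $\mu$ has two atoms. One is $(a,1/2)$, with mass $p$, and $T=2\psi_a^2$. On the other, suppose that $\alpha\le K$ for all $s<T$.

At $q=1/2$ we have $\omega=\alpha^2$, and $\alpha\to\infty$ on $\{X=1\}$ as $s\uparrow T$. Hence $U(s)\to-\infty$, so $s_+<T$ and $U(s_+)=0$. Let $J$ be the conditional mean of $\alpha$ on the first atom at $s_+$. By Jensen's inequality,
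$$
\lambda_+=E[\theta\omega]\ge p\,\theta(1)J^2,\qquad \lambda_+\le K+pJ\le K+\sqrt{p\lambda_+/\theta(1)}.
$$
Thus $\lambda_+\le K+O(\sqrt p)$ as $p\to0$ with $K$ bounded.

To construct the laws, let $W=(W_1,W_2)$ have independent components, with $W_1\sim\text{Bernoulli}(p')$ and $W_2$ uniform on $(0,1)$. In both examples, (T) holds with $F(t)=t^\gamma$, and $p\to0$ as $p'\to0$.

For (b), take $g_1=W_2^{1/\gamma}/2$. Let $Q_1=Q_0=1/2$ if $W_1=1$, and $Q_1=Q_0=1/5$ otherwise. Since $y(1/5,2)=\tanh(\log2-0.6)/0.6>0.154$, we may take
$$
K=\alpha(1/5,2)<\frac{1}{0.64\sqrt{0.154}}<4 .
$$
For small $p'$ this gives $\lambda_+<4$, and $\rho\ge4$ when $\gamma\le1/7$.

For (c), let $Q_1\equiv1/2$ and $\eta<1/2$. If $W_1=0$, take $g_1=W_2^{1/\gamma}/2$ and $Q_0=\eta$. If $W_1=1$, take $g_0=W_2^{1/\gamma}/2$ and $Q_0=1/2$. Then $T=2\psi_0^2$ and $K=(1-4\psi_0^2)^{-1/2}$, with $\psi_0\to\eta$ as $p'\to0$. Choosing first $\eta$ and then $p'$ small makes $\lambda_+$ arbitrarily close to $1$. ∎
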